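\documentclass[12pt]{amsart}

\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Divergence times and interpolation]{A short proof that divergence
times are unidentifiable in rates--across--sites models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a {\em rates--across--sites} model, each character evolves at its own
random speed. Evans and Warnow showed that, if the distribution of this
speed is only known to lie in a certain family containing the gamma
distributions, then the internal edge-length of a clock-like tree with three
taxa is generically unidentifiable. Their proof rests on two $9 \times 9$
Jacobian determinants evaluated by computer. We give a proof that uses only
Lagrange interpolation of a quartic and the intermediate value theorem. It
confines the exceptional parameters to seven explicit hyperplanes, and shows
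that, away from these, every edge-length close enough to the true one fits
the data exactly.
\end{abstract}

\maketitle

\section{Introduction}

Characters do not all evolve equally fast. Phylogenetic models usually
allow for this by multiplying the substitution rates of each character by an
unobserved random scale factor. The distribution of that factor is then one
more unknown, and it is natural to ask whether the distribution of the data
still determines the tree and its edge-lengths.

The answer depends on which scale factor distributions are allowed. Steel,
Sz\'ekely and Hendy \cite{SSH94} showed that, with no restriction, even the
topology can be lost. For gamma distributed factors, Allman, An\'e and
Rhodes \cite{AAR08} proved that the General Time-Reversible model is
generically identifiable, after finding gaps in an earlier argument of
Rogers \cite{Rog01}. Mossel and Roch \cite{MR13} recover the topology of
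large trees under non-parametric regularity assumptions.

Evans and Warnow \cite{EW04} found that edge-lengths can be unidentifiable
for distributions arbitrarily close to a gamma. They considered the Neyman
two-state model, with known root state, on a clock-like tree with three taxa
and a single unknown edge-length. The scale factor distribution belongs to
the ten-parameter family $\cF$ with Laplace transforms
\begin{equation}
\label{eq:family}
\prod_{i=1}^9 (1 + g_i \zeta)^{-c}, \qquad c, g_1, \ldots, g_9 > 0.
\end{equation}
This is the transform of a sum of nine independent gamma random variables
with common shape $c$ and scales $g_1, \ldots, g_9$. The condition
$g_8 = g_9$ defines a nine-parameter subfamily $\cG$, which contains every
gamma distribution. (In \cite{EW04} the argument is written for $c=1$, and
the exponent is added in a remark.) Their theorem is that, for a generic
edge-length $\tau$ and distribution $G \in \cG$, some $\sigma \ne \tau$ and
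$F \in \cF$ give the data the same distribution. {\em Generic} means that
the exceptional pairs lie in a set of lower dimension, so that the
conclusion holds throughout a dense open set.

We prove this theorem in the following more precise form.

\medskip\noindent
{\bf Theorem.} {\em Let $\tau > 0$ with $\tau \ne 1$, and let $G \in \cF$
have parameters $(c, g_1, \ldots, g_9)$ with $g_1, g_2, g_3, g_4$ distinct.
For every $\sigma$ close enough to $\tau$ there is an $F \in \cF$, with
parameters of the form $(c, d_1, \ldots, d_4, g_5, \ldots, g_9)$, such that
$(\sigma, F)$ and $(\tau, G)$ give the data the same distribution.}

\medskip
In the ten-dimensional parameter space of pairs $(\tau, G)$ with
$G \in \cG$, the hypotheses fail only on the seven hyperplanes
\[
\tau = 1 \qquad \text{and} \qquad g_i = g_j \quad (1 \le i < j \le 4).
\]
Their union is closed and nine-dimensional, and its complement is open and
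dense, so the theorem of Evans and Warnow follows. In addition, $\sigma$
may be prescribed anywhere in an interval around $\tau$, and $F$ belongs to
$\cG$ whenever $G$ does.

The proof in \cite{EW04}, which is the only earlier one we know, matches the
two Laplace transforms at nine points. It checks by computer algebra that
two $9 \times 9$ Jacobian determinants are not identically zero, applies the
implicit function theorem twice, and compares dimensions to obtain
$\sigma \ne \tau$. We retain two of its ideas: perturbing the trivial
solution $(\sigma, F) = (\tau, G)$, and working with the polynomial
$\prod_i (1 + g_i \zeta)$. We also use the fact that four points suffice.
This instance of the Hadamard representation (see \cite{SSH94} and
\cite[Section 8.6]{SS03}) was pointed out by a referee of \cite{EW04}, where
it is recorded but not used, and we derive it below.

The new step is to solve for the polynomial itself before asking for its
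factors. The matching conditions prescribe values of that polynomial, so
they are linear, and their solution can be written down for any given
$\sigma$ near $\tau$. All that is left is to see that the roots stay real
and negative.

Section \ref{section:basics} describes the model and computes the
distribution of the data. Section \ref{section:example} constructs $F$, and
Section \ref{section:conclusion} discusses the scope of the argument.

\section{Basics}
\label{section:basics}

The tree has root $v$, one further internal node $w$, and taxa $x$, $y$,
$z$. The edge $(v,w)$ has the unknown length $t > 0$, each of $(w,x)$ and
$(w,y)$ has length $1$, and $(v,z)$ has length $1+t$.

We label the two states $\pm 1$, with $+1$ the known state at the root. Each
character draws a positive scale factor $r$ from a distribution with Laplace
transform $L(\zeta) = \bE[e^{-\zeta r}]$. In the Neyman model, given $r$,
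the state is multiplied along each edge by an independent random sign, whose
mean is $e^{-2ra}$ on an edge of length $a$. The characters are independent
and identically distributed, so it is enough to consider the states
$(X,Y,Z)$ of one character at the three taxa.

Condition on $r$. Each of $X$, $Y$, $Z$ is the product of the signs along a
path of length $1+t$, and so has mean $e^{-2r(1+t)}$. In $XY$ the sign on
$(v,w)$ cancels, leaving mean $e^{-4r}$. Finally, $Z$ is independent of
$(X,Y)$. Averaging over $r$ gives
\begin{equation}
\label{eq:moments}
\begin{aligned}
\bE[X] = \bE[Y] = \bE[Z] &= L(2+2t), & \qquad \bE[XY] &= L(4), \\
\bE[XZ] = \bE[YZ] &= L(4+4t), & \bE[XYZ] &= L(6+2t).
\end{aligned}
\end{equation}
These moments determine the distribution of $(X,Y,Z)$, because the pattern
$(s_x, s_y, s_z)$ has probability
$\frac{1}{8} \bE[(1 + s_x X)(1 + s_y Y)(1 + s_z Z)]$. Hence the
distribution of the data is determined by the list of values
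$L(\zeta_0(t)), \ldots, L(\zeta_4(t))$, where
\[
(\zeta_0(t), \ldots, \zeta_4(t)) = (0, \; 2+2t, \; 4, \; 4+4t, \; 6+2t).
\]
The point $0$ is included to keep track of the normalization $L(0) = 1$.
For $t > 0$ these five points are distinct unless $t = 1$.

\section{The construction}
\label{section:example}

Fix $\tau$ and $G$ as in the Theorem. The Laplace transform of $G$ is
$L_G = p^{-c}$, where
\[
p = q u, \qquad
q(\zeta) = \prod_{i=1}^4 (1 + g_i \zeta), \qquad
u(\zeta) = \prod_{i=5}^9 (1 + g_i \zeta).
\]
We will change only the quartic factor $q$.

For positive $\sigma \ne 1$ the points $\zeta_j(\sigma)$ are distinct and
$u$ is positive at each of them, so we can form the Lagrange polynomial
\[
q_\sigma(\zeta)
=
\sum_{j=0}^4 \frac{p(\zeta_j(\tau))}{u(\zeta_j(\sigma))}
\prod_{k \ne j}
\frac{\zeta - \zeta_k(\sigma)}{\zeta_j(\sigma) - \zeta_k(\sigma)}.
\]
It is the unique polynomial of degree at most $4$ satisfying
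\begin{equation}
\label{eq:match}
q_\sigma(\zeta_j(\sigma)) \, u(\zeta_j(\sigma)) = p(\zeta_j(\tau)),
\qquad j = 0, \ldots, 4.
\end{equation}
The formula shows that its coefficients are continuous in $\sigma$.
Uniqueness gives $q_\tau = q$, and the case $j = 0$ of \eqref{eq:match}
gives $q_\sigma(0) = 1$.

The roots $-1/g_1, \ldots, -1/g_4$ of $q$ are simple and negative. Choose
four disjoint closed intervals in $(-\infty, 0)$, one centered at each root.
Then $q$ takes opposite signs at the two ends of each interval. By
continuity, so does $q_\sigma$ for all $\sigma$ close enough to $\tau$. For
such $\sigma$, the intermediate value theorem provides four distinct
negative roots of $q_\sigma$, which we write as $-1/d_1, \ldots, -1/d_4$
with $d_i > 0$. As $q_\sigma$ has degree at most $4$ and $q_\sigma(0) = 1$,
\[
q_\sigma(\zeta) = \prod_{i=1}^4 (1 + d_i \zeta).
\]

Thus $L_F = (q_\sigma u)^{-c}$ is the Laplace transform of the distribution
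$F \in \cF$ with parameters $(c, d_1, \ldots, d_4, g_5, \ldots, g_9)$.
Raising \eqref{eq:match} to the power $-c$ gives
\[
L_F(\zeta_j(\sigma)) = L_G(\zeta_j(\tau)), \qquad j = 0, \ldots, 4.
\]
By Section \ref{section:basics}, the pairs $(\sigma, F)$ and $(\tau, G)$
give the data the same distribution. This proves the Theorem. \qed

\bigskip\noindent
{\bf Remark 1.} The gamma distribution with shape $\alpha$ and scale
$\theta$ is the case $c = \alpha/9$, $g_1 = \cdots = g_9 = \theta$ of
\eqref{eq:family}. Replacing $g_i$ by $\theta + i \varepsilon$ for
$i \le 4$, with $\varepsilon > 0$ small, gives members of $\cG$ as close to
it as we wish for which every edge-length $\tau \ne 1$ is unidentifiable.

\bigskip\noindent
{\bf Remark 2.} The hypothesis $\tau \ne 1$ cannot be dropped. The Laplace
transform of a positive random variable is strictly decreasing, so
\eqref{eq:moments} shows that $\bE[X] = \bE[XY]$ exactly when $t = 1$. This
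one edge-length can therefore be recognized whatever the scale factor
distribution may be.

\bigskip\noindent
{\bf Remark 3.} The regularity of the distributions in $\cF$, emphasized in
\cite{EW04}, comes from standard facts and plays no part in the proof. The
distribution \eqref{eq:family} is that of a gamma variable with shape $9c$
and scale $1$, multiplied by an independent variable with values in
$[\min_i g_i, \max_i g_i]$. It therefore has finite moments of every order
and a smooth density on $(0, \infty)$. As a convolution of gamma
distributions it is self-decomposable, and every self-decomposable
distribution on the line is unimodal \cite{Yam78}.

\section{Conclusions and Future Research}
\label{section:conclusion}

The data reveal the Laplace transform at only four non-zero points. A small
change in the edge-length moves those points slightly, and four gamma
summands with distinct scales are enough to compensate. The resulting
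unidentifiability passes at once to any substitution model that has the
Neyman model as a special case.

The argument depends very little on the tree. Fix any rooted tree, root
distribution and reversible rate matrix. Diagonalizing the matrix expresses
each pattern probability as a fixed linear combination of values
$L(\sum_e \lambda_e t_e)$, where $t_e$ is the length of the edge $e$ and
each $-\lambda_e \le 0$ is an eigenvalue. Suppose that $N$ different
non-zero linear forms $\sum_e \lambda_e t_e$ occur. For positive
edge-lengths outside finitely many hyperplanes, their values are distinct
and positive. Section \ref{section:example} then applies with $N$ in place
of $4$. Thus, if the scale factor is a sum of independent gamma variables
with a common shape and at least $N$ distinct scales, then any sufficiently
small change in the edge-lengths can be offset by changing $N$ of the
scales.

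Like the original proof, ours is local, and it leaves open the question
raised in \cite{EW04} of how far apart $\sigma$ and $\tau$ can be. It does
supply a sufficient condition that is easy to test: a proposed length
$\sigma \ne 1$, however distant, fits the data whenever the explicit
polynomial $q_\sigma$ has four negative roots. It would be useful to know
how wide this range is for rate distributions estimated from real sequences.

\end{document}
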